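# Well-Separated Data on Which Lloyd's Method Succeeds from Every Data-Point Seeding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Centroids Lloyd starts Lloyd's $k$-means method from $k$ random data points. On data made of $k$ distant clusters of size $m\ge2$, such a start almost always misses a cluster when $k$ is large, and the method is then expected to fail. We show that separation alone forces no failure. For every $k\ge2$, every separation ratio and every $m$ above a bound of the form $k^{O(k)}$, we construct high-dimensional Euclidean data on which the method finds the clusters in two iterations from every choice of $k$ data points. Success probability $1-\epsilon$ is possible with $m$ polynomial in $k/\epsilon$. We also prove lower bounds. If $k\ge3$, $m\ge2$ and the separation ratio is at least $10\min(k,m)$, then success from every seeding requires a nearly regular simplex of clusters, dimension at least $k-1$, and $m\ge k-1$.

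## 1 Introduction

Ackerman, Ben-David and Loker [1] classify clustering methods by their input-output properties. Two of their statements concern the partitions that Random Centroids Lloyd can be made to output. Lemma 12 of their supplementary material says that the method is not threshold rich: separating the clusters does not guarantee that they are found. Lemma 10 says that the method is rich: any prescribed partition is found on some data set. For Lemma 10 they give only a sketch, which places well-separated clusters near the vertices of a simplex.

We ask how far these statements can be strengthened. Must the method sometimes fail on *every* well-separated data set? With $k$ large clusters of equal size, a random seeding meets all of them with probability about $k!/k^k$. Otherwise some clusters hold surplus centers, and these must travel to the missed clusters, one to each. This suggests that Lemma 12 should extend to a bound on the success probability that holds for all well-separated data.

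There is no such bound. Our results concern $k$ clusters of equal size $m$.

- For $m\ge k^{O(k)}$ there are arbitrarily well-separated data sets on which every seeding succeeds in two iterations (Theorem 1).
- For $m\ge(k/\epsilon)^{O(1)}$ there are arbitrarily well-separated data sets on which a random seeding does so with probability at least $1-\epsilon$ (Theorem 2).
- For $k\ge3$, $m\ge2$ and separation at least $10\min(k,m)$, success from every seeding forces a nearly regular simplex, dimension at least $k-1$, and $m\ge k-1$ (Theorem 3).

Thus the approach sketched for Lemma 10 can be completed for large equal clusters. It cannot be completed for all partitions: for four or more clusters of size two, no 20-separated data set works in any dimension.

### 1.1 Previous work

Richness originates with Kleinberg [9]. Awasthi et al. [2] construct separated clusters on which Lloyd's method fails with overwhelming probability. Jin et al. [8] construct separated mixtures on which randomly initialized EM succeeds with probability $e^{-\Omega(k)}$. Qian, Zhang and Chen [12] describe the bad local minima of $k$-means on separated mixtures. These works do not bound the success probability on the most favorable data.

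The closest work is that of Kłopotek and Kłopotek [11], who argue that the method is not rich on well-separated clusters, and of Kłopotek [10], who argues against richness by example. To our knowledge these arguments concern spaces of fixed dimension. Theorem 1 shows that they cannot extend to large equal clusters in unrestricted dimension.

The simplex arrangement is taken from [1]. We also use three classical ideas:

- Any ordering of distances can be realized by perturbing a regular simplex (see Bilu and Linial [3]).
- Choice probabilities of random rankings can be handled by inclusion and exclusion (Block and Marschak [4], Falmagne [6]).
- In a random tournament, a vertex beats $k$ given vertices with probability $2^{-k}$ (Erdős [5]).

Section 2 contains the definitions. Section 3 reduces the first two iterations to counting votes. Sections 4 and 5 give the constructions, and Section 6 gives the lower bounds.

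## 2 Definitions

Throughout, $C=\{X_1,\dots,X_k\}$ is a partition of a set $X$ into $k\ge2$ clusters of size $m$, and $n=km$. A *data set* places the elements of $X$ at distinct points of a Euclidean space.

### 2.1 Random Centroids Lloyd

An iteration of Lloyd's method assigns each point to its nearest center, and then moves each center to the mean of its *cell*, the set of points assigned to it. Ties go to the center listed first. No cell becomes empty in the runs that we analyze, so any convention for empty cells may be used.

**Definition 1 (Seeding).** *A seeding is a list of $k$ distinct data points, called seeds, used as the initial centers. It succeeds if the cells eventually form the partition $C$ and remain so. Random Centroids Lloyd uses a uniformly random seeding.*

### 2.2 Richness and separation

For a randomized method, richness [1] asks that for every partition and every $\epsilon>0$, some data set yields that partition with probability at least $1-\epsilon$. There are finitely many seedings, so this amounts to a data set on which all of them succeed. Threshold richness asks for high success probability on all data whose clusters are sufficiently tight and far apart. We measure this by a ratio.

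**Definition 2 (Separation).** *Let $\delta$ be the largest within-cluster distance and $\Delta$ the smallest between-cluster distance. The data set is $\tau$-separated if $\Delta\ge\tau\delta$.*

## 3 The first two iterations

### 3.1 Votes

Fix a linear order $\prec$ on $X$ that lists $X_1$ first, then $X_2$, and so on. Write $\mathrm{pos}(x)$ for the position of $x$ in this order. In Sections 3 to 5, "first" refers to $\prec$ unless another ranking is named.

Let $S$ be the set of seeds. The first seed of each seeded cluster is its *resident*, and the other seeds are *spare*. The number $u$ of spare seeds equals the number of unseeded clusters. Denote the spare seeds by $c_1\prec\dots\prec c_u$, and the indices of the unseeded clusters by $j_1<\dots<j_u$. Our aim is to send the center starting at $c_a$ to the cluster $X_{j_a}$.

Let $h$ be a symmetric real function on pairs of points from different clusters. It defines one cell for each seed:

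- Each seed lies in its own cell.
- The other points of a seeded cluster lie in the cell of its resident.
- A point $x$ of an unseeded cluster *votes* for the seed $s$ maximizing $h(x,s)$, and lies in that seed's cell.

Let $p_c\in\mathbb R^k$ record the fraction of the cell of $c$ that comes from each cluster, and let $e_1,\dots,e_k$ be the standard basis. Call $S$ *good* if no vote is tied, each $e_j$ has a unique nearest vector among the $p_c$, and different $j$ select different seeds. A seeding with $u=0$ is good.

**Lemma 1.** *For every $h$ and every $\tau$, there is a $\tau$-separated data set in $\mathbb R^{k+n}$ on which every good seeding produces $C$ at the second assignment and at all later ones.*

*Proof.* For distinct $x,y$ in the same cluster put $h(x,y)=-\mathrm{pos}(x)-\mathrm{pos}(y)$, and put $h(x,x)=0$. For small $\kappa>0$ the matrix $I+\kappa h$ is positive definite, so it is the Gram matrix of distinct unit vectors $w_x\in\mathbb R^n$.

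Place $x\in X_i$ at $(e_i,tw_x)$, where $t>0$. The squared distance between distinct points $x,y$ is $2t^2(1-\kappa h(x,y))$, plus $2$ if their clusters differ. For small $t$ the data set is $\tau$-separated, and the first assignment produces the cells described above.

As $t\to0$, the distance from a point of $X_j$ to the mean of the cell of $c$ tends to $\|e_j-p_c\|$. There are finitely many seedings, so for small $t$ every good seeding produces $C$ at the second assignment. The centers are then within $t$ of the points $(e_j,0)$, and the cells do not change again. □

### 3.2 A criterion for success

Suppose that $u\ge1$. For a seed $c$, let $o_c$ be the number of points of its own cluster in its cell, so $o_c=1$ when $c$ is spare. Let $v_c(j)$ be the number of votes it receives from the unseeded cluster $X_j$. Define

$$T_c=o_c+\sum_j v_c(j),\qquad D_c(j)=v_c(j)-\frac1u\sum_{j'}v_c(j'),$$

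$$G_c(j)=\frac{2D_c(j)}{T_c}-\frac{(1+1/u)\,o_c^2+\|D_c\|^2}{T_c^2},$$

where all indices range over the unseeded clusters.

**Lemma 2.** *Let $m\ge2k$ and $u\ge1$, and suppose that no vote is tied. Then $S$ is good if the following conditions hold.*

1. *$|D_c(j)|\le m/(32k^2)$ for every resident $c$ and every unseeded $X_j$.*
2. *$T_{c_a}\ge4k$ and $G_{c_a}(j_a)\ge-1/(8k^2)$ for every $a$.*
3. *$G_{c_b}(j_b)>G_{c_a}(j_b)$ whenever $a\ne b$.*

*Proof.* Let $X_j$ be unseeded. Substituting $v_c(j)=(T_c-o_c)/u+D_c(j)$ and using $\sum_jD_c(j)=0$ gives

$$\|e_j-p_c\|^2=1-2p_c(j)+\|p_c\|^2=1-\frac1u-G_c(j).$$

A resident has $m/2<o_c\le T_c\le km$, and hence

$$G_c(j)<\frac{4|D_c(j)|}{m}-\frac1{4k^2}\le-\frac1{8k^2}.$$

By conditions 2 and 3, the unique vector nearest to $e_{j_b}$ is $p_{c_b}$.

Now let $X_i$ be seeded, with resident $c$. Every coordinate of $p_c$ is at most $m/T_c$, so $\|p_c\|^2\le m/T_c<2p_c(i)$. Therefore $\|e_i-p_c\|<1$. Any other seed $s$ has $p_s(i)\le1/(4k)$ and $\|p_s\|^2\ge1/k$, so $\|e_i-p_s\|>1$. □

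## 4 Success from every seeding

We would like each unseeded cluster to give a few extra votes to the spare seed intended for it. There are two obstacles. First, a point's preferences are fixed before the seeding is known. Second, distances are symmetric, so different points cannot choose their preferences independently.

The second obstacle already rules out the simplest design. Let $k\ge3$, and suppose that for all $i\ne j$ some point of $X_j$ is closer to all of $X_i$ than to any point of a third cluster. Among all such points, choose $x\in X_j$ whose largest distance to its preferred cluster $X_i$ is smallest. A point of $X_i$ that prefers a third cluster is closer to all of that cluster than to $x$. This contradicts the choice of $x$.

### 4.1 Rankings that respond only to a complete seeding

A *ranking* is a linear order on $X$. For $R\subseteq X$ with $|R|\le k$ and $c\in R$, define $f_j(c,R)$ as follows. It is zero unless $|R|=k$ and $R$ misses $X_j$. In that case, regard $R$ as a seeding and write $j=j_a$. Then $f_j(c,R)$ is $1$ for $c=c_a$, is $-1$ for the first element of $R$, and is $0$ otherwise.

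**Lemma 3.** *There is $\gamma\in(0,1]$, depending only on $k$ and satisfying $\gamma\ge k^{-O(k)}$, and there are distributions $\mu_0,\mu_1,\dots,\mu_k$ on rankings, such that*

$$\mu_j[c\text{ is ranked first in }R]=\mu_0[c\text{ is ranked first in }R]+\gamma f_j(c,R)$$

*whenever $1\le j\le k$, $|R|\le k$ and $c\in R$.*

*Proof.* For $z=(z_0,\dots,z_k)\in[0,1]^{k+1}$, form a random ranking with three tiers. Each point of $X_i$ enters the top tier with probability $1-z_i$. Each remaining point enters the middle tier with probability $1-z_0$, and otherwise enters the bottom tier. All choices are independent, and each tier is ordered by $\prec$. Call this distribution $\nu_z$. Let $\nu'_z$ be the same distribution with $z_0$ replaced by $1$.

Let $c$ be the $r$-th element of $R$, where $r\ge2$, and let $n_i=|R\cap X_i|$. The two distributions choose the same element when the top tier meets $R$. Hence, with $0^0=1$,

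$$(\nu_z-\nu'_z)[c\text{ is ranked first in }R]=(1-z_0)\,z_0^{r-1}\prod_{i=1}^k z_i^{n_i}.\tag{1}$$

The value $f_j(c,R)$ depends only on the pattern $(r,n_1,\dots,n_k)$. We express it as a linear combination of the functions (1).

Fix nonnegative integers $N_1,\dots,N_k$ with sum $k$. If $\sum_i n_i\le k$ and $(n_i)\ne(N_i)$, then $n_i<N_i$ for some $i$. Taking finite differences therefore gives

$$\prod_{i=1}^k\left(\frac{k^{N_i}}{N_i!}\sum_{s=0}^{N_i}(-1)^{N_i-s}\binom{N_i}{s}\Big(\frac sk\Big)^{n_i}\right)=\mathbf 1[n_i=N_i\text{ for all }i].$$

When the product is expanded, its coefficients have total absolute value at most $(2k)^k$.

Next, take the Lagrange basis polynomials for the nodes $0,1/k,\dots,(k-1)/k$. Let $\lambda_s(\zeta)$ be the coefficient of degree $s$ in the polynomial belonging to the node $\zeta$. Then $|\lambda_s(\zeta)|\le(2k)^k$, and

$$\sum_\zeta\frac{\lambda_s(\zeta)}{1-\zeta}\,(1-\zeta)\zeta^{r-1}=\mathbf 1[r-1=s].$$

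Multiply these two identities, and sum over the at most $k4^k$ patterns on which $f_j=1$. This yields finitely supported coefficients $g_j(z)$, independent of $m$, for which the combination of the functions (1) equals $f_j(c,R)$ whenever $r\ge2$. Moreover,

$$\Gamma:=\sum_z\max_j|g_j(z)|\le k^{O(k)}.$$

Put $\beta(z)=\max_j|g_j(z)|/(2\Gamma)$, $\gamma=\min(1,1/(2\Gamma))$ and $g_0=0$. For $0\le j\le k$ define

$$\mu_j=\sum_z\Big[\big(\beta(z)+\gamma g_j(z)\big)\nu_z+\big(\beta(z)-\gamma g_j(z)\big)\nu'_z\Big].$$

The weights are nonnegative and sum to one. The required identity holds for $r\ge2$ by construction. It follows for $r=1$ because $\sum_{c\in R}f_j(c,R)=0$. □

### 4.2 The construction

To obtain symmetry, we let one endpoint of each pair decide its value. A point's ranking then applies only to a random subset of the seeds. By Lemma 3, a point that ranks a proper subset behaves in the same way whichever cluster it belongs to.

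**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds. For every $k\ge2$, every $m\ge k^{C_0k}$ and every $\tau$, there is a $\tau$-separated data set in $\mathbb R^{k+km}$, with $k$ clusters of size $m$, on which every seeding succeeds within two iterations.*

*Proof.* Make the following independent random choices. Each $x\in X_j$ receives a ranking $\pi_x$ drawn from $\mu_j$ and a *level* drawn uniformly from $[0,1]$. For each pair of points from different clusters, a fair coin makes one endpoint its *owner*. Almost surely the levels are distinct.

Define $h$ so that a pair has a larger value when its owner has a higher level. Among pairs with the same owner $x$, the value is larger when the other endpoint is earlier in $\pi_x$. No vote is tied.

Fix a seeding $S$, and condition on the levels of its seeds. Let $x$ lie in an unseeded cluster $X_j$. Let $R$ be the set of seeds $s$ for which $x$ owns $\{x,s\}$. If $R$ is empty, or some seed in $S\setminus R$ has a higher level than $x$, then $x$ votes for the seed of highest level in $S\setminus R$. Otherwise $x$ votes for the element of $R$ that $\pi_x$ ranks first.

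By Lemma 3, the conditional distribution of this vote can depend on $j$ only when $R=S$. That event has probability $2^{-k}$. With $\theta=2^{-k}\gamma$, we obtain

$$\Pr[x\text{ votes for }c]=A(c)+\theta f_j(c,S).$$

Here $A(c)\ge0$ is the probability that would result from using $\mu_0$. It may depend on $S$ and the levels of the seeds, but it does not depend on $j$.

Under our conditioning, the $m$ votes from $X_j$ are independent. Put $\eta=\theta/(64k^2)$. By Hoeffding's inequality [7], a sum of $m$ independent indicators differs from its mean by more than $\eta m$ with probability at most $2e^{-2\eta^2m}$. Since $\eta\ge k^{-O(k)}$, a large enough $C_0$ ensures that

$$2k^2(km)^ke^{-2\eta^2m}<1\qquad\text{for all }m\ge k^{C_0k}.$$

We can therefore fix an outcome in which

$$\big|v_c(j)-mA(c)-m\theta f_j(c,S)\big|\le\eta m\tag{2}$$

for every seeding $S$, every seed $c$ and every unseeded $X_j$. We may also assume that $m\theta\ge8k$.

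It remains to check Lemma 2 when $u\ge1$. For a resident $c$, the value $f_j(c,S)$ is the same for all unseeded $X_j$. Thus (2) gives $|D_c(j)|\le2\eta m$, which implies condition 1. A spare seed $c=c_a$ has

$$T_c\ge v_c(j_a)\ge m(\theta-\eta)\ge4k.$$

If $u=1$, then $G_c(j_1)=-2/T_c^2\ge-1/(8k^2)$, and condition 3 is vacuous.

Suppose that $u\ge2$. By (2),

$$\Big|D_c(j_b)-m\theta\big(\mathbf 1[a=b]-1/u\big)\Big|\le2\eta m.$$

For $b\ne a$ this gives $D_c(j_b)<0$, and so $G_c(j_b)<0$. It also gives $d:=D_c(j_a)\ge1$. The negative entries of $D_c$ sum to $-d$, so $\|D_c\|^2\le2d^2$. Since $T_c\ge1+v_c(j_a)\ge1+d$,

$$T_c^2\,G_c(j_a)\ge2d(1+d)-\tfrac32-2d^2>0.$$

Conditions 2 and 3 follow. Every seeding is good, and Lemma 1 completes the proof. □

For $k\ge3$ and small $t$, these data sets still have bad fixed points: split one cluster optimally in two and merge two others. No seeding from the data leads to one.

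## 5 Clusters of polynomial size

If a small failure probability is allowed, the points with special rankings can be so rare that they are unlikely to be seeds. This removes the difficulty caused by symmetry. To keep their number polynomial, we replace the indicator $\mathbf 1[a=b]$ by a polynomial of bounded degree.

### 5.1 A polynomial with constant row sums

Define the integer polynomial of degree five

$$W(a,b,u)=\big(4(a-b)^2-1\big)\Big[(u-b)(u-b+1)(2u-2a+1)+b(b-1)(2a-1)\Big].$$

**Lemma 4.** *Let $u\ge2$ and $1\le a,b\le u$. Then $W(a,b,u)$ is negative if $a=b$ and positive otherwise. The sum $\sum_{b=1}^uW(a,b,u)$ does not depend on $a$.*

*Proof.* The expression in square brackets is positive, which gives the signs. Put $s=a-\frac12$ and

$$H(s)=\sum_{b=1}^ub(b-1)(s-b)(s-b+1).$$

Replacing $b$ by $u+1-b$ in the first summand of $W$ shows that

$$\sum_{b=1}^uW(a,b,u)=8\big[sH(s)+(u-s)H(u-s)\big].$$

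We have $\sum_b b(b-1)=u(u^2-1)/3$ and $\sum_b b(b-1)(2b-1)=u^2(u^2-1)/2$. Hence $H(s)=\alpha(s^2-\frac32us)+\alpha'$, where $\alpha$ and $\alpha'$ depend only on $u$. Finally,

$$s^3+(u-s)^3-\tfrac32u\big(s^2+(u-s)^2\big)=-\tfrac12u^3.$$

The sum is therefore independent of $s$. □

### 5.2 The construction

**Theorem 2.** *There is an absolute constant $C_1$ such that the following holds. For every $k\ge2$, $0<\epsilon<1$, $m\ge(k/\epsilon)^{C_1}$ and $\tau$, there is a $\tau$-separated data set in $\mathbb R^{k+km}$, with $k$ clusters of size $m$, on which Random Centroids Lloyd succeeds within two iterations with probability at least $1-\epsilon$.*

*Proof.* Divide each cluster into $q=\lceil k^2/\epsilon\rceil$ intervals of $\prec$, called *blocks*, each of size at most $\lceil m/q\rceil$. In each cluster we designate $N=(k/\epsilon)^{O(1)}$ points as *special*, and give them rankings specified below.

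Call a seeding *typical* if it contains no special point and has at most one seed in each block. A random seeding is atypical with probability at most $kN/m+k^2/(2q)$. This is at most $\epsilon$ when $C_1$ is large enough.

For two nonspecial points put $h(x,y)=-\mathrm{pos}(x)-\mathrm{pos}(y)$. If only $x$ is special, let $h(x,y)=h(y,x)$ be minus the position of $y$ in the ranking of $x$. For two special points put $h=0$. Under a typical seeding, a special point of an unseeded cluster votes according to its ranking, and a nonspecial one votes for the first seed.

*The indices as polynomials.* For $Y\subseteq X$ write $I_Y=\mathbf 1[S\cap Y=\emptyset]$. Suppose that $S$ is typical, that $c_a$ lies in the block $K\subseteq X_i$, and that $j=j_b$. Then

$$u=\sum_{l=1}^kI_{X_l},\qquad b=\sum_{l\le j}I_{X_l},\qquad a=\sum_{K'\preceq K}(1-I_{K'})-\sum_{l\le i}(1-I_{X_l}),$$

where $K'$ ranges over blocks. Substitute these expressions into $W$ and use $I_YI_{Y'}=I_{Y\cup Y'}$. This gives

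$$-W(a,b,u)=\sum_Y g_j(K,Y)\,I_Y.\tag{3}$$

Here $Y$ ranges over unions of at most five blocks or clusters, including the empty union. The coefficients are integers, are defined for all $j$ and $K$, and do not depend on $S$. Their absolute values are at most some positive integer $L=(kq)^{O(1)}$.

*The rankings.* In each ranking below, every part is ordered by $\prec$. For each pair $(K,Y)$, give $X_j$ a group of $2L$ special points:

- $L+g_j(K,Y)$ of them rank $Y$ first, then $K\setminus Y$, then the rest.
- The others rank $Y$ first, then the rest.

Let $P=(kq)^{O(1)}$ be the total number of these points in one cluster, and put $B=24k^2P^2$. For each block $K$, give each cluster $B$ further special points that rank $K$ first, then the rest. Thus $N=P+kqB$.

*The votes.* Let $S$ be typical, with $u\ge1$. Only the first $P$ special points can vote differently from one unseeded cluster to another. So $|D_c(j)|\le P$ for every seed, which gives condition 1 of Lemma 2 when $C_1$ is large enough.

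Consider a spare seed $c=c_a$ in the block $K$, and a group indexed by $(K',Y)$. If $S$ meets $Y$, the whole group votes for the first seed in $Y$, independently of $j$. Otherwise the group gives $c$ exactly $L+g_j(K,Y)$ votes if $K'=K$, and none if $K'\ne K$. The further special points give $c$ exactly $B$ votes from each unseeded cluster. By (3),

$$v_c(j_b)=A(c)-W(a,b,u),\qquad uB\le T_c\le uB+uP+1,$$

where $A(c)$ is independent of $b$. The definition of $G_c$ now gives

$$\big|uB\,G_c(j)-2D_c(j)\big|\le\frac{2P(uP+1)+2+uP^2}{uB}\le\frac{7kP^2}{B}<1.\tag{4}$$

Hence $G_c(j)\ge-(2P+1)/B\ge-1/(8k^2)$. Also $T_c\ge B\ge4k$, so condition 2 holds.

If $u\ge2$, Lemma 4 gives $D_{c_a}(j_b)=\overline W-W(a,b,u)$, where $\overline W$ depends only on $u$. The signs in that lemma imply $D_{c_b}(j_b)\ge D_{c_a}(j_b)+2$ for $a\ne b$. Condition 3 follows from (4). Every typical seeding is good, and Lemma 1 applies. □

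## 6 Lower bounds

We now show that the simplex in Theorem 1 is forced, and that the clusters cannot be small. Throughout this section, $k\ge3$, $m\ge2$ and

$$\Delta\ge10\min(k,m)\,\delta.$$

In particular, $\delta\le\Delta/20$. A data point outside a cluster is at distance at least $\Delta-\delta$ from that cluster's convex hull.

### 6.1 One misplaced seed

**Lemma 5.** *Suppose that some point of $X_j$ is within $\Delta+2\delta$ of a point of another cluster. Take a seeding with no seed in $X_j$, two in $X_i$, and one in every other cluster. Call a cluster* used *if the first assignment sends a point of $X_j$ to one of its seeds. Then all distances between $X_j$ and a used cluster are at most $\Delta+6\delta$. If $X_i$ is not used, the seeding fails.*

*Proof.* Every point of $X_j$ has a seed within $\Delta+4\delta$. The first claim follows from the triangle inequality.

Suppose that $X_i$ is not used. We show that every assignment has two properties:

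- The two cells belonging to $X_i$ are nonempty, partition $X_i$, and have distinct means.
- For $l\ne i,j$, the cell belonging to $X_l$ consists of $X_l$ and some number $v_l$ of points of $X_j$, with $v_l=0$ unless $X_l$ is used.

We first note a fact about splitting $X_i$. If $y_1\ne y_2$ lie in its convex hull, the affine function $x\mapsto\|x-y_1\|^2-\|x-y_2\|^2$ takes both signs on $X_i$. Assigning $X_i$ to these two centers gives nonempty parts on which the function has averages of opposite signs. The parts therefore have distinct means. By this fact and separation, the first assignment has both properties.

Assume that they hold for some assignment. For $l\ne i,j$ with $v_l>0$, the new center has the form $(1-s_l)y+s_ly'$. Here $y$ and $y'$ lie in the convex hulls of $X_l$ and $X_j$, and

$$s_l=\frac{v_l}{m+v_l}\le\frac12,\qquad\|y-y'\|\le\Delta+6\delta.$$

Every other center lies in the convex hull of its own cluster.

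Let $x\notin X_j$ be a data point. A center belonging to its cluster is within $(\Delta+7\delta)/2\le0.675\Delta$ of it. For the other centers we use the identity

$$\|x-(1-s)y-sy'\|^2=(1-s)\|x-y\|^2+s\|x-y'\|^2-s(1-s)\|y-y'\|^2.$$

It shows that their squared distances from $x$ are at least

$$(\Delta-\delta)^2-\tfrac14(\Delta+6\delta)^2\ge0.48\Delta^2>(0.675\Delta)^2.$$

Thus $x$ stays with a center belonging to its own cluster.

Now let $x\in X_j$. Some $l$ has $v_l\ge\max(1,m/(k-2))$, and hence $s_l\ge1/\min(m+1,k-1)$. The distance from $x$ to that center is at most

$$(1-s_l)(\Delta+6\delta)+s_l\delta=\Delta+6\delta-s_l(\Delta+5\delta)<\Delta-\delta,$$

because $10\min(k,m)+5>7\min(m+1,k-1)$. So $x$ joins neither a center belonging to $X_i$ nor a center of any other unused cluster.

Together with the fact about splitting, this proves both properties for the next assignment. The cluster $X_i$ remains split forever. □

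### 6.2 Shape, dimension and size

**Theorem 3.** *Let $k\ge3$ and $m\ge2$. Consider a $10\min(k,m)$-separated Euclidean data set with $k$ clusters of size $m$. If every seeding succeeds, then:*

1. *all between-cluster distances lie in $[\Delta,\Delta+6\delta]$;*
2. *the dimension is at least $k-1$;*
3. *$m\ge k-1$.*

*Proof.* Let $X_{j^*}$ contain an endpoint of a between-cluster pair at distance $\Delta$. For any $i\ne j^*$, take a seeding as in Lemma 5 with $j=j^*$. It succeeds, so $X_i$ is used. Every point of $X_{j^*}$ has a seed within $\Delta+2\delta$, so some point of $X_i$ is within this distance of $X_{j^*}$. Consequently the hypothesis of Lemma 5 holds for every $j$. Applying the lemma to every pair $i\ne j$ proves part 1.

For part 3, suppose that $m\le k-2$. Mark the cluster $X_{j^*}$, and repeat the following step $m$ times. Choose a closest pair $(x,y)$ in which $x\in X_{j^*}$ has not yet been chosen and $y$ lies in an unmarked cluster. Make $y$ a seed and mark its cluster.

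At least one cluster $X_i$ remains unmarked. Each $x\in X_{j^*}$ is at least as close to its chosen seed as to any point of $X_i$. Add one seed in each other unmarked cluster, and add two seeds in $X_i$, listed last. Then $X_i$ is not used, and this seeding fails by Lemma 5. This contradiction proves part 3.

For part 2, choose a point $y_i$ from each cluster and put $\rho=\delta/\Delta$. By part 3, $\rho\le1/(10(k-1))$. Hence $\xi=6\rho+18\rho^2$ satisfies $(k-1)\xi<1$. By part 1, for $i\ne j$ we can write

$$\|y_i-y_j\|^2=\Delta^2(1+\xi+E_{ij}),\qquad|E_{ij}|\le\xi.$$

For any nonzero $\lambda\in\mathbb R^k$ with $\sum_i\lambda_i=0$,

$$\Big\|\sum_i\lambda_iy_i\Big\|^2=-\frac12\sum_{i\ne j}\lambda_i\lambda_j\|y_i-y_j\|^2\ge\frac{\Delta^2}{2}\big(1+\xi-(k-1)\xi\big)\|\lambda\|^2>0.$$

The $k$ points are affinely independent, which proves part 2. □

## 7 Conclusions

The failure of threshold richness for Random Centroids Lloyd cannot be strengthened to failure on all well-separated data. For equal clusters of size $m\ge2$ and arbitrarily large separation, success from every seeding is possible when $m\ge k^{C_0k}$ and impossible when $m\le k-2$.

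We have not determined the least cluster size between these bounds. Our constructions also use many more than $k-1$ dimensions. Finally, Theorem 3 assumes separation, so it does not decide whether Lemma 10 of [1] holds for small clusters when arbitrary Euclidean data are allowed.
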